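\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{Remark}{Remark}[section]
\renewcommand{\phi}{\varphi}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\textbf{The Price of Slow Mixing in Generalization Bounds for Deep Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalization bounds for $\phi$-mixing data usually require the mixing coefficients to decay polynomially. We determine what happens at all slower rates. When the marginals converge to a target distribution, slow decay leaves the complexity term unchanged. It multiplies only the confidence term $\log(1/\delta)$, by a factor $\exp\big(\Theta(\sum_{k\le n}\phi(k)/(k\sqrt{\log k}))\big)$, and no learning rule can avoid this factor. In particular, the assumption $\phi(k)=\mathcal O(1/k)$ in the neural network bound of Do, Nguyen and Ho can be relaxed to $\mathcal O(1/\sqrt{\log k})$, but to no slower order.
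\end{abstract}

\section{Introduction}

A generalization bound typically has a complexity term and a confidence term. Do, Nguyen and Ho \cite{DNH} consider feed-forward networks trained on a $\phi$-mixing sequence whose marginals converge to the test distribution. Their bound has an unusual shape: the mixing coefficients enter only the confidence term, through $1+2\sum_{k\le n}\phi(k)$. They assume $\phi(k)=\mathcal O(1/k)$ to reach the iid rate of \cite{BFT} up to logarithms. We ask how far this assumption can be weakened, and whether the shape of the bound survives.

Existing tools answer neither question. The concentration inequalities of \cite{Samson} and \cite{KR} give the iid rate when $\sum\sqrt{\phi(k)}$ and $\sum\phi(k)$, respectively, are finite. For sums of a stationary sequence, $\sum\phi(k)/\sqrt k<\infty$ suffices \cite{PUW,DMPU}, and the classical condition for the variance to grow at most linearly is $\sum_j\sqrt{\phi(2^j)}<\infty$ \cite{Ib75}. Blocking and delay arguments \cite{Yu,KM,ACN} apply to weaker notions of mixing, but they multiply the complexity by a block length that grows with $n$. Two works are close to ours in spirit. Deb and Mukherjee \cite{DM} show that nonparametric classes of large bracketing entropy can retain iid rates under polynomial mixing. Ziemann and Tu \cite{ZT} confine the effect of mixing to a burn-in time in realizable least squares.

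In this paper, we prove upper and lower bounds that match up to constants in an exponent. For a finite class $\mathcal H$, the optimal rate is
\[
\sqrt{\frac{\log|\mathcal H|+e^{\Theta(\Lambda_n)}\log(1/\delta)}{n}},\qquad
\Lambda_n=1+\sum_{k=2}^n\frac{\phi(k)}{k\sqrt{\log k}}.
\]
Since $\log|\mathcal H|$ and $\log(1/\delta)$ carry different weights, a worst-case tail inequality followed by a union bound cannot give this rate. The reason for the asymmetry is that a $\phi$-mixing sequence can inflate the fluctuations of only a few nearly orthogonal functions at once. We also show that the asymmetry disappears if one drops the assumption of \cite{DNH} that the marginals approach a common target.

\section{Setting and main results}

\noindent\textbf{Setting:}
We observe $Z_i=(X_i,Y_i)\in\R^d\times\{1,\dots,K\}$ for $i\le n$, and write $\F_t=\sigma(Z_1,\dots,Z_t)$. The test distribution is $\Pi$. The total variation distance between the law of $Z_i$ and $\Pi$ is $\mu_i$, and $\bar\mu=\frac1n\sum_i\mu_i$. The letters $c,C$ denote positive absolute constants that may change from line to line.

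\begin{definition}
The coefficient $\phi(k)$ is the least number such that $|\Pb(A\mid\F_t)-\Pb(A)|\le\phi(k)$ almost surely for all $t$ and all $A\in\sigma(Z_i:i\ge t+k)$. We assume only that $\phi(k)\to0$, and set
\[
\tau=\min\{k:\phi(k)\le10^{-6}\},\qquad \Psi_n=e^{C_0\Lambda_n},
\]
where $\Lambda_n=\Lambda_n(\phi)$ is as above and $C_0$ is a large absolute constant.
\end{definition}

We fix an architecture with $L$ layers, dimensions at most $W$, and coordinatewise $p_i$-Lipschitz activations with $\sigma_i(0)=0$. Nonzero matrices $\mathcal A=(A_1,\dots,A_L)$ define the network $F_{\mathcal A}(x)=\sigma_L(A_L\cdots\sigma_1(A_1x)\cdots)$. The margin is $\M(v,y)=v_y-\max_{j\ne y}v_j$, and
\[
T_{\mathcal A}=\Big(\prod_ip_i\|A_i\|_S\Big)\Big(\sum_i\big(\|A_i^T\|_{2,1}/\|A_i\|_S\big)^{2/3}\Big)^{3/2}.
\]
Here $\|A\|_S$ is the spectral norm and $\|A^T\|_{2,1}$ is the sum of the Euclidean norms of the rows of $A$. We write $|\cdot|$ for the Euclidean norm.

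\medskip
\noindent\textbf{Main results:}
We begin with a general hypothesis space.

\begin{theorem}\label{t1}
Let $(f_w)$ be a jointly measurable family of losses with values in $[0,1]$, and let $P$ be a prior on $w$. With probability at least $1-\delta$, every distribution $Q$ on $w$ satisfies
\[
\Big|\E_{w\sim Q}\Big[\Pi f_w-\frac1n\sum_{i=1}^nf_w(Z_i)\Big]\Big|\le\bar\mu+C\sqrt{\frac{\tau\,\big(\KL(Q\|P)+\Psi_n\log(2/\delta)\big)}{n}}.
\]
\end{theorem}

\begin{Remark}
The factor $\tau$ is needed. Repeat each of $n/\tau$ independent uniform draws from $m$ points $\tau$ times, and take all $\{0,1\}$-valued losses. For $1\ll\tau\ll m\ll n/\tau$ the gap has order $\sqrt{\tau m/n}$. This exceeds the bound $\mathcal O(\sqrt{m/n}+\tau/\sqrt n)$ stated in \cite[Theorem~1]{DNH}. The symmetrization step behind that theorem exchanges single coordinates of two samples, which does not preserve the law of a dependent sequence. We therefore use no result of \cite{DNH}.
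\end{Remark}

The bound for networks has the same shape.

\begin{theorem}\label{t2}
With probability at least $1-\delta$, for all $\mathcal A$, all $\gamma>0$, and all $B>0$ with $\frac1n\sum_i|X_i|^2\le B^2$,
\begin{multline*}
\Pi\big\{\arg\max_j[F_{\mathcal A}(X)]_j\ne Y\big\}\le\frac1n\sum_{i=1}^n\one\{\M(F_{\mathcal A}(X_i),Y_i)\le\gamma\}+2\bar\mu\\
+C\sqrt{\frac\tau n}\left(\frac{BT_{\mathcal A}}{\gamma}\sqrt{\log(2W)}\,\log(2nL)+\sqrt{\Psi_n\,\Xi}\right).
\end{multline*}
Here $\Xi=\log(2/\delta)+\sum_x\log(2+|\log x|)$, where $x$ runs over $\gamma$, $B$ and the $L$ numbers $\|A_i^T\|_{2,1}$.
\end{theorem}

The ramp loss used in \cite{DNH} equals $\int_0^1\one\{\M\le u\gamma\}\,du$. Integrating Theorem~\ref{t2} over $u\in[1/n,1]$ gives the same bound for that loss, with one more factor $\log(2n)$ in the complexity term.

Our last theorem shows how far these bounds can be improved.

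\begin{theorem}\label{t3}
Let $\rho$ be nonincreasing, with $\rho(k)\to0$ and $1/k\le\rho(k)\le1$, and write $\Lambda_n=\Lambda_n(\rho)$. All sequences below have two classes, $\phi\le\rho$ and $\tau=1$.
\begin{enumerate}
\item[(a)] For every $n$ and $\exp(-n^{1/4})\le\delta\le1/8$ there are two stationary sequences with $X_i\equiv1$ such that every learning rule, on one of them, has test error at least $ce^{c\Lambda_n}\sqrt{\log(1/\delta)/n}$ above the optimum with probability at least $\delta$.
\item[(b)] There is a single stationary sequence with $X_i\equiv1$ such that, for infinitely many $n$, with probability at least $c$, the test error of one of the two constant classifiers exceeds its training error by at least $ce^{c\Lambda_n}/\sqrt n$.
\item[(c)] If $d\le\sqrt n$ divides $n$, there are a sequence with varying marginals and $2^d$ classifiers whose largest gap between the error under the average marginal and the training error has expectation at least $ce^{c\Lambda_n}\sqrt{d/n}$.
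\end{enumerate}
\end{theorem}

\begin{Remark}
For $\bar\mu=0$ and $\tau=1$, Theorem~\ref{t1}, part (a) and the standard iid lower bound give the minimax rate displayed in the introduction, in the worst case over classes of size $|\mathcal H|\le 2^n$ and for $\delta$ as in (a). Empirical risk minimization attains it. Part (c) shows that, without a common target for the marginals, slow mixing does multiply the complexity.
\end{Remark}

\begin{Remark}
The classifiers in (b) are the one-layer networks $A_1=(1,0)^T$ and $(0,1)^T$ with identity activation, so $B=T_{\mathcal A}=1$ and we may take $\gamma=1/2$. Theorems~\ref{t2} and \ref{t3} thus give the following.
\begin{itemize}
\item The confidence term keeps its iid order for all sequences with $\phi\le\rho$ if and only if $\sum_k\rho(k)/(k\sqrt{\log k})<\infty$.
\item The conclusion of \cite[Theorem~2]{DNH} holds up to logarithmic factors if $\phi(k)=\mathcal O(1/\sqrt{\log k})$. It fails for every rate $\rho$ with $\rho(k)\sqrt{\log k}\to\infty$.
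\item Every $\phi$-mixing sequence has $\Psi_n=\exp(o(\sqrt{\log n}))$. So, for bounded $\Xi$, the complexity term dominates whenever $BT_{\mathcal A}/\gamma\ge\exp(\sqrt{\log n})$, however slowly $\phi$ decays.
\end{itemize}
\end{Remark}

\section{Proofs of main theorems}

Put $k_r=2^{2^r}$ for $r\ge0$. The sum of $1/(k\sqrt{\log k})$ over $k_r<k\le k_{r+1}$ has order $2^{r/2}$, and $\phi$ is nonincreasing. Hence
\begin{equation}\label{dyadic}
c\Lambda_n\le1+\sum_{r:\,k_r\le n}2^{r/2}\phi(k_r)\le C\Lambda_n,\qquad \Lambda_{n^2}\le C\Lambda_n.
\end{equation}

\subsection{Proof of Theorem \ref{t1}}

In Lemmas~\ref{stop}--\ref{net} we assume $\tau=1$. Each $\xi_i$ is a centered function of $Z_i$ with values in $\R$ or $\R^N$. For an interval $I\subset[1,n]$ of integers, $S_I=\sum_{i\in I}\xi_i$. We write $\|U\|^2=\E|U|^2$.

Ibragimov's inequality \cite{Ib62} states that $|\E UV|\le2\sqrt{\phi(1)}\|U\|\|V\|$ for centered real $U,V$ depending on the data up to time $t$ and after time $t$, respectively. Summing over coordinates gives, for vectors,
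\begin{equation}\label{ib}
|\E\ip UV|\le0.002\,\|U\|\,\|V\|.
\end{equation}
In particular, $\|S_J\|\le2\|S_I\|$ for intervals $J\subset I$.

Part (a) of the first lemma is a classical maximal inequality; see \cite{Pel}.

\begin{lemma}\label{stop}
Let the $\xi_i$ be real, with $|\xi_i|\le b$ and $\|S_I\|\le s$ for all intervals $I$. For all integers $t\ge0$ and $m,k\ge1$:
\begin{enumerate}
\item[(a)] $\Pb\big(\max_u|S_{(t,u]}|>m(20s+b)\mid\F_t\big)\le40^{-m}$;
\item[(b)] $|\E[S_{(t,n]}\mid\F_t]|\le C(kb+\phi(k)s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Chebyshev's inequality and mixing, $\Pb(|S_{(u,n]}|>10s\mid\F_u)\le0.02$ for all $u$. Let $T_t$ be the first $u>t$ with $|S_{(t,u]}|>20s$. On $\{T_t=u\}$, the event $|S_{(t,n]}|>10s$ has probability at least $0.98$ given $\F_u$. Thus $\Pb(T_t\le n\mid\F_t)\le0.02/0.98<1/40$. Restarting at $T_t$ proves (a).

For (b), let $D<\infty$ be the maximum over $t$ of the essential supremum of the left side. Fix $t$ and set $t'=\min(t+k-1,n)$, $T=\min(T_{t'},n)$ and $V=S_{(t',T]}$. Then
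\[
S_{(t,n]}=S_{(t,t']}+V+S_{(T,n]}.
\]
Conditioning at time $T$ gives $|\E[S_{(T,n]}\mid\F_t]|\le D/40$. Since $\E S_{(t',n]}=0$, we also get $|\E V|\le D/40$. The variable $V$ depends only on the data from time $t+k$ on, and $|V|\le20s+b$. So $|\E[V\mid\F_t]-\E V|\le2\phi(k)(20s+b)$. Altogether $D\le kb+2\phi(k)(20s+b)+D/20$, which proves (b).
\end{proof}

The next lemma is the main estimate. Its hypothesis always holds with $\theta=1$. A small $\theta$ means that the variance is spread over many directions.

\begin{lemma}\label{var}
Let $\xi_i\in\R^N$, with $|\xi_i|\le1$ and $\E|\xi_i|\le\omega_i\le1$. Put $\omega(I)=\sum_{i\in I}\omega_i$ and $[I]=(\|S_I\|^2+\omega(I))^{1/2}$. Suppose that $\theta\le1$ and $\|\ip a{S_I}\|\le\theta[I]$ for all unit vectors $a$ and intervals $I$. Then every interval $I_0$ satisfies
\[
\|S_{I_0}\|^2\le C\exp(C\sqrt\theta\,\Lambda_n)\,\omega(I_0).
\]
\end{lemma}

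\begin{proof}
For disjoint intervals write $\ip IJ=\E\ip{S_I}{S_J}$. For adjacent ones, $[I\cup J]^2=[I]^2+[J]^2+2\ip IJ$.

\emph{Step 1: a tree.} Adding a point to $I$ changes $[I]$ by at most $\sqrt2$. So any $I$ with $[I]>1000$ can be cut into a left child $I^-$ and a right child $I^+$ with $|[I^-]-[I^+]|\le2$. By \eqref{ib},
\begin{equation}\label{split}
0.49[I]^2\le[I^\pm]^2\le0.51[I]^2.
\end{equation}
Starting from $I_0$, cut until every leaf $J$ has $[J]\le1000$. For a leaf, Lemma~\ref{stop}(b) with $k=1$, applied in a countable dense set of directions, gives $|\E[S_{J\cap(i,n]}\mid\F_i]|\le C$. Expanding $\|S_J\|^2$ then gives $[J]^2\le C\omega(J)$. This proves the lemma if $I_0$ is a leaf. Otherwise \eqref{split} gives $\omega(J)\ge c$ for every leaf, so there are at most $C\omega(I_0)$ leaves.

Choose a path $I_0\supset I_1\supset\dots\supset I_M$ to a leaf by fair coin tosses, and write $\mathbf E$ for expectation over the coins. At each step,
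\[
\log\frac{[I_l]^2}{2[I_{l+1}]^2}\le\frac C{[I_l]}+C\frac{|\ip{I_l^-}{I_l^+}|}{[I_l]^2}.
\]
By \eqref{split}, $\sum_l1/[I_l]\le C$. Also $\mathbf EM\log2$ is the entropy of the final leaf, so it is at most $\log(C\omega(I_0))$. It therefore suffices to prove
\begin{equation}\label{goal}
\mathbf E\sum_{l<M}\frac{|\ip{I_l^-}{I_l^+}|}{[I_l]^2}\le C+C\sqrt\theta\,\Lambda_n.
\end{equation}

\emph{Step 2: separated pairs.} For an internal node $I$, put $J_0^\pm=I^\pm$. While neither of $J_{h-1}^\pm$ is a leaf, let $J_h^-$ be the right child of $J_{h-1}^-$ and $J_h^+$ the left child of $J_{h-1}^+$. Then
\[
\ip{J_{h-1}^-}{J_{h-1}^+}=\ip{J_{h-1}^-\setminus J_h^-}{J_{h-1}^+}+\ip{J_h^-}{J_{h-1}^+\setminus J_h^+}+\ip{J_h^-}{J_h^+}.
\]
When this recursion stops, the remaining term is at most $C[I]$ in absolute value. Such terms contribute at most $C$ to \eqref{goal}.

The other terms are of two types, both of the form $\ip UV$. The nodes $U$ and $V$ lie to the left and right of a node $G$, where $G=J_h^-$ for the first type and $G=J_h^+$ for the second. Both $[U]^2$ and $[V]^2$ lie between $0.49^{h+1}[I]^2$ and $0.51^h[I]^2$.

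Fix $h\ge1$, a type, and $r\ge0$. Call $I$ \emph{eligible} if $U(I),G(I),V(I)$ are defined and $k_{r+1}\le[V(I)]<k_{r+2}$. Every term belongs to some $r$ with $k_r\le n$, because $4\le[V]\le2n$. By \eqref{split}, a path has at most $C(2^r+h)$ eligible nodes. Put $e(I)=|\ip UV|/([U][V])$ and
\[
O=\{l: I_l\text{ is eligible and }I_{l+h+1}=G(I_l)\}.
\]
From an eligible node $I$ the path enters $G(I)$ with probability $2^{-h-1}$. Hence
\begin{equation}\label{occ}
\mathbf E\sum_{I_l\text{ eligible}}e(I_l)=2^{h+1}\,\mathbf E\sum_{l\in O}e(I_l),\qquad\mathbf E|O|\le C(2^r+h)2^{-h}.
\end{equation}
The route from $I$ to $G(I)$ is one turn followed by $h$ opposite turns, and two occurrences of this pattern cannot overlap. So $I_{l'}\subset G(I_l)$ for $l<l'$ in $O$. It follows that the intervals $V(I_l)$, $l\in O$, are disjoint. If $t$ is a point of the final leaf, they all lie to the right of $t$, while the $U(I_l)$ lie to its left.

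\emph{Step 3: all scales at one cut.} Fix the path. For eligible $I$ put $v(I)=S_{V(I)}/[V(I)]$. For $l\in O$ put $v_l=v(I_l)$ and $u_l=\pm S_{U(I_l)}/[U(I_l)]$, with the sign that makes $\E\ip{u_l}{v_l}=e(I_l)$. Define
\[
g_{ll}=\theta^2,\qquad g_{ll'}=\max_{|a|=|a'|=1}\E\big[\ip a{v_l}\ip{a'}{v_{l'}}\big]\quad(l\ne l'),\qquad\Gamma=\sum_{l,l'\in O}g_{ll'}.
\]
Given vectors $a_l$, consider the real sequence equal to $\ip{a_l}{\xi_i}/[V(I_l)]$ on $V(I_l)$ and to zero elsewhere. Its sum over an interval consists of some complete terms $\ip{a_l}{v_l}$ and at most two partial terms. A partial term has norm at most $2\theta|a_l|$. Lemma~\ref{stop}(b) with $k=k_r$, together with $k_{r+1}=k_r^2$, gives
\[
\sum_{l\in O}\ip{a_l}{\E[v_l\mid\F_t]}\le\frac C{k_r}\sum_l|a_l|+C\phi(k_r)\Big(\sum_{l,l'}|a_l||a_{l'}|g_{ll'}\Big)^{1/2}.
\]
Almost surely this holds for all rational $(a_l)$, and so for all $(a_l)$. Substitute the $\F_t$-measurable vectors $a_l=u_l$ and take expectations. Since $\|u_l\|\le1$,
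\begin{equation}\label{bessel}
\sum_{l\in O}e(I_l)\le C|O|/k_r+C\phi(k_r)\sqrt\Gamma.
\end{equation}

\emph{Step 4: averaging $\Gamma$.} Condition on the path up to step $l+h+1$, with $l\in O$. The node $G(I_l)$ has at most $2^m$ eligible descendants $I'$ at depth $m\ge0$. They are disjoint, and each is visited with probability $2^{-m}$. For any unit vectors $a_{I'},a'_{I'}$,
\[
\sum_{I'}\E\big[\ip{a_{I'}}{v_l}\ip{a'_{I'}}{v(I')}\big]\le\Big\|\sum_{I'}a_{I'}\ip{a'_{I'}}{v(I')}\Big\|\le\theta\,(2.004)^{m/2}.
\]
The last inequality follows by halving the sum $m$ times and using \eqref{ib}. Thus $\sum_{l'\in O,\,l'>l}g_{ll'}$ has conditional mean at most $\theta\sum_m0.71^m\le4\theta$. Therefore $\mathbf E\Gamma\le9\theta\,\mathbf E|O|$.

Combining this with \eqref{occ} and \eqref{bessel}, the left side of \eqref{goal} is at most
\[
C+C\sum_{h\ge1}\ \sum_{r:\,k_r\le n}1.02^h\left(\frac{(2^r+h)2^{-h}}{k_r}+\phi(k_r)\sqrt{\theta(2^r+h)2^{-h}}\right).
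\]
Since $1.02<\sqrt2$, \eqref{dyadic} now gives \eqref{goal}.
\end{proof}

\begin{lemma}\label{mgf}
There is $\kappa=e^{C\Lambda_n}$ with the following properties. Let the $\xi_i$ be real with $|\xi_i|\le1$, let $I=(t,u]$, and let $0<|\lambda|\le1/81$. Then:
\begin{enumerate}
\item[(a)] $\|S_I\|^2\le\kappa\sum_{i\in I}\E|\xi_i|$;
\item[(b)] if $\|S_I\|\le2/(81|\lambda|)$, then $\E[e^{\lambda S_I}\mid\F_t]\le3$;
\item[(c)] in all cases, $\E[e^{\lambda S_I}\mid\F_t]\le3\exp\big(\kappa\lambda^2\sum_{i\in I}\E|\xi_i|\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Lemma~\ref{var} with $\theta=1$. Let $s=1/(81|\lambda|)\ge1$. In (b), all subinterval sums have norm at most $4s$. Lemma~\ref{stop}(a) gives $\Pb(|\lambda S_I|>m\mid\F_t)\le40^{-m}$, and $\sum_{m\ge0}e^{m+1}40^{-m}<3$.

For (c), cut $I$ from left to right, closing a block as soon as its sum has norm above $s$. Every block has norm at most $s+1\le2s$, so (b) applies to it. By (a), there are at most $1+\kappa s^{-2}\sum_I\E|\xi_i|$ blocks. Condition successively and enlarge $\kappa$.
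\end{proof}

We now use the common marginal. Let $E$ be a set with $q=\Pi(E)>0$, and let $\mathcal B_E$ be the set of measurable functions with values in $[0,1]$ that vanish outside $E$. Write $S_I(f)=\sum_{i\in I}(f(Z_i)-\Pi f)$ and $S(f)=S_{[1,n]}(f)$. The next lemma says that a fixed finite set of functions accounts for the whole effect of slow mixing.

\begin{lemma}\label{net}
Suppose that every $Z_i$ has law $\Pi$, and let $0<\lambda\le c$. There is a map $f\mapsto f^\circ$ from $\mathcal B_E$ to a subset of size at most $\exp(e^{C\Lambda_n})$ such that
\[
\E e^{\pm\lambda S(f-f^\circ)}\le Ce^{C\lambda^2nq}\qquad\text{for all }f\in\mathcal B_E.
\]
The map is a measurable function of finitely many integrals of $f$.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the set of measurable $h$ with $|h|\le\frac12\one_E$. We first find an integer $N\le e^{C\Lambda_n}$ and an absolute constant $C_1\ge1$ with the following property.
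\begin{quote}
$(*)$ If $h_1,\dots,h_N\in\mathcal D$ satisfy $|\Pi(h_jh_l)|\le q/N$ for $j\ne l$, then for every interval $I$ there is a $j$ with $\|S_I(h_j)\|^2\le C_1q|I|$.
\end{quote}
For a unit vector $a$, the function $g=\sum_ja_jh_j$ satisfies $\Pi g^2\le2q$ and $|g|\le\sqrt N\one_E$. Split it into $g_0=g\one\{|g|\le1\}$ and $g_s=g\one\{2^{s-1}<|g|\le2^s\}$, $s\ge1$. At most $C\log(2N)$ pieces are nonzero, and each has $2^s\Pi|g_s|\le4q$. Lemma~\ref{mgf}(a), applied to $2^{-s-1}(g_s-\Pi g_s)$, gives $\|S_I(g_s)\|^2\le16\kappa q|I|$. Hence
\[
\|S_I(g)\|^2\le C\kappa\log^2(2N)\,q|I|.
\]
The vectors $\xi_i=N^{-1/2}(h_j(Z_i)-\Pi h_j)_{j\le N}$ thus satisfy the hypotheses of Lemma~\ref{var} with $\omega_i=q$ and $\theta^2=C\kappa\log^2(2N)/N$. Choose $N\le e^{C\Lambda_n}$ so that $\theta\le\Lambda_n^{-2}$. Then $\frac1N\sum_j\|S_I(h_j)\|^2\le C_1q|I|$, which proves $(*)$.

Next cut $[1,n]$ into blocks of length $m=\lfloor(C_1q(162\lambda)^2)^{-1}\rfloor\ge1$, the last possibly shorter. There are $\nu\le1+C\lambda^2nq$ blocks. Call a block $I$ \emph{bad} for $h$ if $\|S_I(h)\|^2>C_1q|I|$. Call $h\in\mathcal D$ \emph{tame} if it has at most $\nu/\kappa$ bad blocks. By Lemma~\ref{mgf}, the conditional mean of $e^{\pm2\lambda S_I(h)}$ given the past is at most $3e^\kappa$ for a bad block and at most $3$ for the others. So every tame $h$ satisfies
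\[
\E e^{\pm2\lambda S(h)}\le(3e)^\nu\le Ce^{C\lambda^2nq}.
\]

Consider lists $h_1,\dots,h_M$ of non-tame functions with $|\Pi(h_jh_l)|\le q/N$ for $j\ne l$. By $(*)$, each block is bad for fewer than $N$ entries. Each entry has more than $\nu/\kappa$ bad blocks, so $M\le N\kappa$. Fix a longest list. Partition $\mathcal B_E$ according to the integers $\lfloor N\Pi(fh_j)/q\rfloor$, $j\le M$. There are at most $(N+2)^{N\kappa}$ cells. Let $f^\circ$ be a fixed representative of the cell of $f$. Then $(f-f^\circ)/2$ is tame, since otherwise it would extend the list.
\end{proof}

From here on $\tau$ is arbitrary. The next proof uses the PAC-Bayesian change of measure \cite{McA}.

\begin{lemma}\label{pb}
Suppose that every $Z_i$ has law $\Pi$ and that all $f_w$ lie in $\mathcal B_E$. With probability at least $1-\delta$, every $Q$ satisfies
\[
|\E_QS(f_w)|\le C\big(\sqrt{\tau nqD}+\tau D\big),\qquad D=\KL(Q\|P)+\Psi_n\log(2/\delta).
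\]
\end{lemma}

\begin{proof}
We bound $S$; the argument for $-S$ is the same. Split the indices into residue classes modulo $\tau$, with sums $S^1,\dots,S^\tau$. Each class has mixing coefficients at most $\phi(\tau k)\le\min(\phi(k),10^{-6})$, so the previous lemmas apply to it.

For $j\ge1$ let $\lambda_j=\min\{c/\tau,\sqrt{2^j/(\tau nq)}\}$ and $\delta_j=\delta/(8j^2)$. Apply Lemma~\ref{net} to class $a$ with parameter $\tau\lambda_j$, obtaining a map $f\mapsto f^a$. Then $S(f)\le S'(f)+S''$, where
\[
S'(f)=\sum_aS^a(f-f^a),\qquad S''=\sum_a\max_fS^a(f^a).
\]
H\"older's inequality with Lemmas~\ref{net} and \ref{mgf}(c) gives
\[
\E e^{\lambda_jS'(f)}\le Ce^{C\tau\lambda_j^2nq},\qquad
\E e^{\lambda S''}\le3\exp\big(e^{C\Lambda_n}+2\tau\kappa\lambda^2nq\big)\quad\Big(0<\lambda\le\frac1{81\tau}\Big).
\]
Apply Markov's inequality to $\E_Pe^{\lambda_jS'(f_w)}$ and to $e^{\lambda S''}$, and use $\E_Qg\le\KL(Q\|P)+\log\E_Pe^g$. With probability at least $1-2\delta_j$, for all $Q$,
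\[
\E_QS'(f_w)\le\frac{\KL(Q\|P)+\log(C/\delta_j)}{\lambda_j}+C\tau\lambda_jnq,\qquad S''\le C\big(\sqrt{\tau nqx_j}+\tau x_j\big),
\]
where $x_j=e^{C\Lambda_n}\log(1/\delta_j)$. Take a union bound over $j$ and the two signs.

Given $Q$ with $D<\infty$, use the least $j$ with $2^j\ge D$. For large $C_0$, both $e^{C\Lambda_n}$ and $\log(8j^2)$ are at most $C\sqrt D$. Hence $x_j\le CD$, and the lemma follows.
\end{proof}

To finish, take iid uniform variables $U_i$, independent of the data. Choose $Z_i'$ as a function of $(Z_i,U_i)$ so that $Z_i'\sim\Pi$ and $\Pb(Z_i'\ne Z_i)=\mu_i$. The sequence $(Z_i,U_i)$ has the same mixing coefficients as the data. Lemma~\ref{mgf}(c), with H\"older's inequality over residue classes, shows that with probability at least $1-\delta/2$,
\begin{equation}\label{changed}
\#\{i:Z_i'\ne Z_i\}\le n\bar\mu+C\sqrt{\tau n\Psi_n\log(2/\delta)}.
\end{equation}
(This bound is trivial if $\tau\log(2/\delta)>n$.) Apply Lemma~\ref{pb} to $(Z_i')$ with $q=1$ and confidence $\delta/2$. Theorem~\ref{t1} follows, since it is trivial when $\tau D>n$.\qed

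\subsection{Proof of Theorem \ref{t2}}

We combine Maurey sampling, as in \cite{BFT}, with a perturbation argument in the style of \cite{NBS}. By rounding $\gamma$ down and $B$ up, we may assume that both are powers of two.

We define a prior on pairs consisting of a margin and a network. Draw $\gamma,b_1,\dots,b_L$ independently from $\{2^e:e\in\mathbb Z\}$ with weights proportional to $(2+|e|)^{-2}$. Draw integers $m_i\ge1$ with weights $2^{-m_i}$. The network $\hat F$ has matrices
\[
\hat A_i=\frac{b_i}{m_i}\sum_{l=1}^{m_i}\mathbf e_{r_{il}}v_{il}^T,
\]
where the $\mathbf e_r$ are coordinate vectors, the row indices $r_{il}$ are uniform, the $v_{il}$ are standard Gaussian vectors, and all are independent. Write $\mathrm{Lip}=\prod_ip_i\|A_i\|_S$ and $\ell=\log(2nL)$.

\begin{lemma}\label{pert}
For every $\mathcal A$ and $R\ge\gamma/(8\,\mathrm{Lip})$, there is a posterior $Q$ with margin $\gamma$ whose divergence from the prior is at most $C\big(\Xi+R^2T_{\mathcal A}^2\,\ell\log(2W)/\gamma^2\big)$, and such that
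\[
Q\big(|\hat F(x)-F_{\mathcal A}(x)|>\gamma/4\big)\le1/n\qquad\text{whenever }|x|\le R.
\]
\end{lemma}

\begin{proof}
Put $\beta=\gamma/(8R\,\mathrm{Lip})\le1$, $z_i=(\|A_i^T\|_{2,1}/\|A_i\|_S)^{2/3}\ge1$ and $z=\sum_iz_i$. Let $b_i$ be $\|A_i^T\|_{2,1}$ rounded up to a power of two, and let $m_i=\lceil C\ell z_iz^2/\beta^2\rceil$. Under $Q$, choose each $r_{il}=r$ with probability proportional to the norm of the row $a_r$ of $A_i$. Then shift the mean of $v_{il}$ to $\|A_i^T\|_{2,1}a_r/(b_i|a_r|)$, a vector of norm at most one. Each pair costs at most $\log W+\frac12$ in divergence. Since $\sum_im_i\le C\ell z^3/\beta^2$, the divergence bound follows.

We have $\E_Q\hat A_i=A_i$. For a fixed vector $h$, write $(\hat A_i-A_i)h$ as the contribution of the means plus that of the centered Gaussian vectors. The first is a centered average of $m_i$ independent vectors of norm at most $b_i|h|$. Given the rows, the second is Gaussian with total variance $b_i^2|h|^2/m_i$. By the bounded differences inequality and Gaussian concentration, with probability at least $1-1/(nL)$,
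\[
|(\hat A_i-A_i)h|\le Cb_i\sqrt{\ell/m_i}\,|h|\le(\beta z_i/z)\|A_i\|_S|h|.
\]
Apply this to the input of layer $i$ of $\hat F$, which is independent of $\hat A_i$. By induction over the layers, with probability at least $1-1/n$,
\[
|\hat F(x)-F_{\mathcal A}(x)|\le R\,\mathrm{Lip}\Big(\prod_i(1+\beta z_i/z)-1\Big)\le2\beta R\,\mathrm{Lip}=\gamma/4.\qedhere
\]
\end{proof}

Apply Lemma~\ref{pb} to $(Z_i')$ for each of the sets $E=\{|x|\le2^e\}$, $\{2^{e-1}<|x|\le2^e\}$ and $\{|x|>2^e\}$, with failure probability $c\delta(2+|e|)^{-2}$. Sets with $\Pi(E)=0$ can be ignored. The prior gives mass $\frac12$ to the loss $\one_E$. It gives the remaining mass to the losses $\one_E\one\{\M(\hat F(x),y)\le\gamma/2\}$, distributed as above. With probability at least $1-\delta$, all these bounds and \eqref{changed} hold.

Put $G=B^2T_{\mathcal A}^2\,\ell\log(2W)/\gamma^2$. Let $a_*\ge0$ be the largest integer with $16^{a_*}\tau(G+\Psi_n\Xi)\le n$. If there is none, the theorem is trivial. Partition the inputs into
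\[
E_0=\{|x|\le B\},\qquad E_a=\{2^{a-1}B<|x|\le2^aB\}\quad(1\le a\le a_*),
\]
and the remainder $E_{a_*+1}$. Let $n_a$ count the $X_i$ in $E_a$, so that $\sum_a4^an_a\le5n$. Let $n_a'$ count the indices with $Z_i'\ne Z_i$ and $X_i'\in E_a$.

For $a\le a_*$ there is a posterior whose mean loss on $E_a$ lies between
\[
\one\{\M(F_{\mathcal A}(x),y)\le0\}-1/n\qquad\text{and}\qquad\one\{\M(F_{\mathcal A}(x),y)\le\gamma\}+1/n.
\]
Indeed, if $R=2^aB\ge\gamma/(8\,\mathrm{Lip})$, use Lemma~\ref{pert}. Otherwise all margins on $E_a$ are below $\gamma$, and we use $\one_{E_a}$. We also use $\one_{E_a}$ for $a=a_*+1$.

In every case, the quantity $D$ of Lemma~\ref{pb} is at most $D_a=C(4^aG+2^a\Psi_n\Xi)$. The bound for $\one_{E_a}$ gives $n\Pi(E_a)\le2(n_a+n_a')+C\tau D_a$. So the deviation on $E_a$ is at most $n_a'+C\sqrt{\tau n_aD_a}+C\tau D_a$. Passing from $(Z_i')$ back to $(Z_i)$ costs another $n_a'$. Thus $n$ times the test error exceeds the number of training margins at most $\gamma$ by no more than
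\[
2+n_{a_*+1}+2\sum_an_a'+C\sum_a\big(\sqrt{\tau n_aD_a}+\tau D_a\big).
\]
By the choice of $a_*$, both $n_{a_*+1}$ and $\tau\sum_aD_a$ are at most $C\sqrt{\tau n(G+\Psi_n\Xi)}$. Since $a_*\le C\log(2n)$, the Cauchy--Schwarz inequality gives
\[
\sum_a\sqrt{n_aD_a}\le C\sqrt{nG\log(2n)}+C\sqrt{n\Psi_n\Xi}.
\]
Together with \eqref{changed}, this proves Theorem~\ref{t2}.\qed

\subsection{Proof of Theorem \ref{t3}}

We code the labels as $\pm1$ and introduce a small correlation $\epsilon_j$ at each time scale $2^j$. The variance will grow with $\sum\epsilon_j$, while the mixing coefficients will depend on the tails of $\sum\epsilon_j^2$. The same contrast underlies the criterion of Ibragimov and Solev \cite{IS} for absolute regularity of Gaussian processes.

Let $(H_t)_{t\in\mathbb Z}$ be iid \emph{marks} with $\Pb(H_t\ge j)=2^{-j}$ for integers $j\ge0$. Cutting $\mathbb Z$ between $t$ and $t+1$ whenever $H_t\ge j$ produces the \emph{$j$-blocks}. The $0$-blocks are single points. A $(j+1)$-block following a cut consists of $N$ consecutive $j$-blocks, its children, where $\Pb(N=m)=2^{-m}$.

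Let $(\epsilon_j)_{j\ge0}$ be nonnegative and nonincreasing, with $\sum\epsilon_j^2\le c_0^2$ for a small absolute constant $c_0$. Put $\psi(x)=\max(-1,\min(1,x))$. We define the law $P_j$ of a $j$-block, with its inner marks and labels, recursively. Write $S$ for the sum of the labels and $s_j^2=\E_{P_j}S^2$. Under $P_0$ the label is a fair sign. To obtain $P_{j+1}$, concatenate $N$ independent blocks of law $P_j$, with sums $S_1,\dots,S_N$, and multiply the law by the \emph{weight}
\[
1+\epsilon_j\one\{N\ge2\}\,\psi(S_1/s_j)\,\psi(S_2/s_j).
\]
Given the marks, each $P_j$ is invariant under reversing all labels. Hence the weight preserves the total mass, the law of the marks, and the conditional law of the labels in any one child.

Fix a top level $J$ and a bias $|\eta|\le c_0$. Given the marks, label the $J$-blocks independently according to $(1+\eta\psi(S/s_J))P_J$. This defines a stationary sequence $(H_t,Y_t)$. When $\eta=0$ we also allow $J=\infty$. Indeed, the laws of nested blocks are consistent, and every finite interval almost surely lies in some block. So the finite-dimensional laws converge in total variation as $J\to\infty$.

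\begin{lemma}\label{growth}
We have $\E_{P_j}S^4\le10s_j^4$ and $s_{j+1}^2=(2+\epsilon_j\alpha_j^2)s_j^2$, where $\alpha_j=\E_{P_j}[(S/s_j)\psi(S/s_j)]\ge1/9$.
\end{lemma}

\begin{proof}
Expand $(S_1+\dots+S_N)^2$. By symmetry, only $2S_1S_2$ correlates with $\psi(S_1/s_j)\psi(S_2/s_j)$. Since $\E N=2$ and $\Pb(N\ge2)=\frac12$, the variance formula follows. As $\E N(N-1)=4$, induction gives
\[
\E_{P_{j+1}}S^4\le\tfrac54(2\cdot10+3\cdot4)s_j^4\le10s_{j+1}^4.
\]
Finally, $x\psi(x)\ge(x^2-x^4/20)/\sqrt{20}$ for all $x$, so $\alpha_j\ge1/(2\sqrt{20})>1/9$.
\end{proof}

\begin{lemma}\label{mix}
Put $\Delta_i=(\sum_{j\ge i}\epsilon_j^2)^{1/2}+|\eta|$ for $i<J$, and $\Delta_J=0$. Then $\phi(1)\le C\Delta_0$, and for all $k$ and all finite $i\le J$,
\[
\phi(k)\le C\Delta_i+C\exp(-\lfloor k/3\rfloor2^{-i-1}).
\]
\end{lemma}

\begin{proof}
It suffices to treat finite $J$, since the bounds pass to the limit. Let $\G_t=\sigma(H_u,Y_u:u\le t)$. We claim that there is a fixed law $Q_i$, under which the marks are iid as above, with the following property. On $\{H_t\ge i\}$, the conditional law of $(H_{t+u},Y_{t+u})_{u\ge1}$ given $\G_t$ has a density $g$ with respect to $Q_i$ such that
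\begin{equation}\label{chi}
\|g-1\|_{L^2(Q_i)}\le C\Delta_i.
\end{equation}

For $i=J$ this is immediate. For $i<J$, cut the future into pieces. The first is the $i$-block starting at $t+1$, and we give it level $i$. Then, for each $l=i,\dots,J-1$, comes a piece of level $l$: the list of further $l$-blocks in the $(l+1)$-block containing $t+1$. The later $J$-blocks follow. Under $Q_i$, label all these blocks independently given the marks, by $P_l$ in a piece of level $l$ and by the biased law for the later $J$-blocks. The pieces are then independent. Each list has one block on average, so a piece $\zeta$ of level $l$ has $\E S(\zeta)^2=s_l^2$.

The density $g$ is proportional to $e^G$ times a bias factor in $[1-|\eta|,1+|\eta|]$. Here $G$ is the sum of the log-weights of the blocks of levels $i+1,\dots,J$ that contain $t+1$. Replace a piece of level $l$, changing its sum by $x$. The log-weight of the $(l+1)$-block changes by at most $C\epsilon_l$. Larger blocks depend on the piece only through its sum. Since $s_j\ge2^{(j-l)/2}s_l$, the change in $G$ is at most
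\[
C\epsilon_l+C\sum_{j>l}\epsilon_j\min(1,|x|/s_j)\le C\epsilon_l\log(2+|x|/s_l).
\]
Reveal the pieces in order under $Q_i$. The martingale difference $D$ of $G$ belonging to $\zeta$ then satisfies $|D|\le C\epsilon_l\log(2+|S(\zeta)|/s_l)$. Use $e^y\le1+y+y^2e^{|y|}$ and $\E S(\zeta)^2=s_l^2$. For small $c_0$, the conditional mean of $e^{2D}$ is at most $1+C\epsilon_l^2$. Thus
\[
\E_{Q_i}e^{2(G-\E G)}\le\exp\Big(C\sum_{l\ge i}\epsilon_l^2\Big),\qquad\E_{Q_i}e^{G-\E G}\ge1.
\]
The bias changes the normalized density by a factor between $1-3|\eta|$ and $1+3|\eta|$. This proves \eqref{chi}. The case $i=0$ gives $\phi(1)\le C\Delta_0$.

Now let $m=\lfloor k/3\rfloor$. Let $u$ and $v$ be the first times after $t$ and after $t+m$, respectively, with mark at least $i$. By \eqref{chi} for $Q_0$ and the Cauchy--Schwarz inequality, $\Pb(u>t+m\mid\G_t)\le C(1-2^{-i})^{m/2}$. Apply \eqref{chi} at time $u$ to control the law of $v$, and again at time $v$. Given $\G_t$, the pair formed by $v-t-m$ and the future after $v$ is then within total variation $C\Delta_i+C(1-2^{-i})^{m/2}$ of $\mathrm{Geom}(2^{-i})\otimes Q_i$.

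Under this fixed law, $v<t+k$ except with probability at most $(1-2^{-i})^m$. When $v<t+k$, the pair determines all labels from time $t+k$ on. The bound on $\phi(k)$ follows.
\end{proof}

\begin{lemma}\label{anti}
If $\eta=0$, $J=\infty$ and $m\ge100\cdot2^j$, then $\Pb(|Y_1+\dots+Y_m|\ge cs_j)\ge c$.
\end{lemma}

\begin{proof}
For small $c_0$ we have $\tau=1$ by Lemma~\ref{mix}. Let $s=\|Y_1+\dots+Y_m\|$. All subinterval sums have norm at most $2s$, and in particular $2s\ge1$.

The first $j$-block starting at a positive time has law $P_j$. By Markov's inequality it ends by time $m$, except with probability $0.02$. By Lemma~\ref{growth} and the Paley--Zygmund inequality, its sum has absolute value at least $s_j/2$ with probability at least $9/160$. So some partial sum up to time $m$ reaches $s_j/4$ in absolute value with probability above $1/40$. Lemma~\ref{stop}(a) now gives $42s\ge s_j/4$. It also gives $\E(Y_1+\dots+Y_m)^4\le Cs^4$. Apply the Paley--Zygmund inequality again.
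\end{proof}

\noindent\emph{Choice of parameters.} Fix $3\le R\le\infty$. For $2\le r\le R$, let $\Phi_r$ be $\rho(k_r)$ rounded down to a power of two, and let $\Phi_r=0$ for $r>R$. Set
\[
a_r=\Phi_r-\Phi_{r+1},\qquad\epsilon_j=c_0\sum_{r\ge2}a_r2^{-r/2}\one\{j<2^{r-2}\}.
\]
We use two versions: $J=\infty$ with $\eta=0$, or $J=2^{R-2}<\infty$ with $|\eta|\le c_0/k_R$.

Both have $\phi\le\rho$. To see this, let $k_{r-1}<k\le k_r$ with $r\ge3$, and take $i=\min(J,2^{r-3})$, so that $2^i\le k^{1/4}$. If $i<J$, the triangle inequality in $\ell^2$ gives
\[
\Big(\sum_{j\ge i}\epsilon_j^2\Big)^{1/2}\le c_0\sum_{r'\ge r}a_{r'}\le c_0\rho(k).
\]
In the second version, $i<J$ also forces $k\le k_R$, so $|\eta|\le c_0/k\le c_0\rho(k)$. Hence Lemma~\ref{mix} gives $\phi(k)\le Cc_0\rho(k)+Ce^{-ck^{3/4}}$. For small $c_0$, this is at most $\rho(k)$ for all $k$ above an absolute constant $k^*$. Finally, choose $c_0$ so small that $\phi(1)\le\min(10^{-6},1/k^*)$. This covers the remaining $k$ and gives $\tau=1$.

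Call $r_*$ a \emph{drop} if $a_{r_*}>0$. A finite $R$ is a drop, and there are infinitely many drops if $R=\infty$. At a drop, $\sum_{r'=r}^{r_*}a_{r'}\ge\Phi_r/2$ for all $r\le r_*$. So, for $j\ge2^{r_*-2}$,
\[
\sum_{l<j}\epsilon_l\ge\frac{c_0}4\sum_{r=2}^{r_*}a_r2^{r/2}\ge c\sum_{r=2}^{r_*}2^{r/2}\rho(k_r).
\]
By Lemma~\ref{growth} and \eqref{dyadic},
\begin{equation}\label{big}
s_j\ge c\,2^{j/2}\exp(c\Lambda_{k_{r_*}})\qquad(j\ge2^{r_*-2}).
\end{equation}

\noindent\emph{Part (a).} Let $R$ be the largest integer with $k_R\le n^{1/4}$. Then $\Lambda_n\le C\Lambda_{k_R}$ by \eqref{dyadic}. Take $J=2^{R-2}$ and the two biases
\[
\eta=\pm c_02^{J/2}\sqrt{\log(1/\delta)/n}.
\]
Since $2^J\le n^{1/16}$, we have $|\eta|\le c_0n^{-1/4}\le c_0/k_R$. (If $n$ is too small to have $R\ge3$, then $\Lambda_n\le C$ and we take $J=0$, which gives iid labels.)

Successive $J$-blocks are iid with mean length $2^J$ and mean sum $\eta\alpha_Js_J$. By the law of large numbers and stationarity, $\E Y_1=\eta\alpha_Js_J2^{-J}$. By \eqref{big}, predicting the wrong sign therefore costs
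\[
|\E Y_1|\ge ce^{c\Lambda_n}\sqrt{\log(1/\delta)/n}.
\]
Given the marks, the two laws of one $J$-block have divergence at most $8\eta^2$. On average, at most $2n2^{-J}$ blocks meet $[1,n]$. So the two laws of the sample have divergence at most $16c_0^2\log(1/\delta)\le\frac13\log(1/\delta)$. By the Bretagnolle--Huber inequality \cite[Chapter~2]{Tsy}, every test between two laws errs under one of them with probability at least $\frac14e^{-\KL}$. Here this is at least $\frac14\delta^{1/3}\ge\delta$.

\smallskip
\noindent\emph{Part (b).} Take $R=J=\infty$ and $\eta=0$. For each large drop $r_*$, let $j=2^{r_*-2}$ and $n=100\cdot2^j\le k_{r_*}$. Both constant classifiers have test error $\frac12$, and one has training error $\frac12-|\sum_{i\le n}Y_i|/(2n)$. Apply Lemma~\ref{anti} and \eqref{big}.

\smallskip
\noindent\emph{Part (c).} Take $R$ as in (a), with $J=\infty$ and $\eta=0$. Concatenate $d$ independent samples of length $m=n/d\ge\sqrt n$, and give the $a$-th sample the constant input $\mathbf e_a\in\R^d$. Concatenation does not increase $\phi$. All $2^d$ labelings of these inputs have error $\frac12$ under the average marginal. The largest gap is $\frac1{2n}\sum_a|S^{(a)}|$, where $S^{(a)}$ is the label sum of the $a$-th sample. For large $n$, Lemma~\ref{anti} and \eqref{big} with $j=\lfloor\log_2(m/100)\rfloor$ give $\E|S^{(a)}|\ge c\sqrt m\,e^{c\Lambda_n}$. For bounded $n$, iid fair labels give the same estimate. This proves (c).\qed

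\section{Discussion and conclusion}

For $\phi$-mixing data with converging marginals, dependence has two separate costs. Short-range dependence divides the sample size by $\tau$. The tail of the mixing coefficients affects only the confidence term, through the factor $e^{\Theta(\Lambda_n)}$, and this cost applies to every learning rule. The shape of the bound proposed in \cite{DNH} is therefore correct at all mixing rates once $\tau$ is included, and the threshold for its $\tilde{\mathcal O}(n^{-1/2})$ rate is $1/\sqrt{\log k}$.

Our upper and lower bounds have different constants in front of $\Lambda_n$. Finding the best constant would give the exact power of $\log n$ at the threshold. We have also not optimized the logarithmic factors or the dependence on depth in Theorem~\ref{t2}.

\end{document}
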